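\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\define}{\triangleq}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of a Corrected Convergence Theorem for\\
Dynamic Average Diffusion with Random Coordinate Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the theorem of Ying, Yuan, and Sayed on tracking the average of convergent signals over a connected network with symmetric, doubly stochastic weights, when each agent transmits one independently chosen entry per iteration. Two-agent examples show that the theorem is false as stated, both in its limit and in its rate. We give a short, self-contained proof of a corrected theorem, assuming only that the outputs are well defined. The mean error vanishes for all convergent signals if and only if the reciprocal push-sum weights have bounded means, which is the case when all self-weights are at least $1/2$. Without this moment condition, the outputs still converge in probability, and for static signals they converge linearly in the mean. The tracking proof consists of one elementary contraction inequality and two scalar recursions.
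\end{abstract}

\noindent\textbf{Index Terms:} dynamic average diffusion, push-sum, coordinate updates, oscillation, negative moments.

\section{INTRODUCTION AND MOTIVATION}

Each of $K\ge2$ networked agents observes a deterministic signal $r_{k,i}\in\mathbb{R}^N$, where $k$ labels the agent and $i$ the time. All agents want to follow the average
\[
\bar r_i\define\frac1K\sum_{k=1}^K r_{k,i}.
\]
In Algorithm 4 of Ying, Yuan, and Sayed \cite{yys}, every agent shares one random entry per iteration. It outputs a ratio $x_{k,i}=w_{k,i}/p_{k,i}$, in which the push-sum weight $p_{k,i}$ compensates for the uneven flow of information. The main result of that paper, Theorem 2, asserts that
\begin{equation}\label{claim1}
\lim_{i\to\infty}\Ex\|x_{k,i}-\bar r_i\|_\infty=0\qquad\text{for all convergent signals,}
\end{equation}
and that, for a constant $\gamma$ defined through the Dobrushin coefficient,
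\begin{equation}\label{claim2}
\Ex\|x_{k,i}-\bar r_i\|_\infty=O(\gamma^i)\qquad\text{for all static signals.}
\end{equation}
The argument in \cite{yys} proves a weak ergodicity lemma, approximates long matrix products by random rank-one matrices, and expands a recentered error over the whole past. It then divides by $p_{k,i}$. This last step is not justified, because the weights can be arbitrarily small. In fact, both \eqref{claim1} and \eqref{claim2} fail for a two-agent network with a strictly positive combination matrix (Section~\ref{sec.ex}), so the theorem cannot be proved as printed.

We recover each of the two conclusions for every network and dimension for which it is true. Theorem~\ref{main} gives a necessary and sufficient condition for \eqref{claim1}, together with an explicit sufficient condition. It also gives a linear rate for static signals, through a bound that yields every valid rate (Corollary~\ref{tight}).

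The proof is shorter because it works with the ratios from the start. Mixing shrinks their spread by a factor that does not depend on the current weights, so no limit of matrix products is needed. The stale observations are controlled by a second fact: an agent whose memory is not refreshed does not lose weight.

\medskip\noindent\textbf{Related works}: We know of no analysis of this algorithm other than \cite{yys}. Three lines of work are close.

\noindent 1) \emph{Static push-sum}: The method comes from \cite{kempe}. Its convergence over random networks was proved in \cite{benezit}, from which we borrow the use of time windows with a positive matrix product. Rates are studied in \cite{iutzeler,gg}, and recently in \cite{gs,gk}. Linear convergence for static signals is therefore not new in substance.

\noindent 2) \emph{Push-sum with inputs}: The analyses in \cite{nedic,scutari,notarnicola} assume connectivity over windows of fixed length, which keeps the weights away from zero. For random graphs, \cite{rezaeinia} points out the lack of such a bound and works with a modified algorithm, in which agents with small weights do not transmit. We leave the algorithm unchanged.

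\noindent 3) \emph{Dynamics of the ratios}: That the ratios obey a row-stochastic recursion is used in \cite{scutari,lin}, and the monotonicity of their extreme values in \cite{gh,gg}. Our Lemma~\ref{contract} is a weak form of the Birkhoff--Hopf inequality \cite{birkhoff,hopf}, which we prove by Doeblin's classical splitting. Birkhoff's coefficient is applied to ratio consensus in \cite{gg}. To our knowledge, the new ingredients here are the memory estimate \eqref{memory}, the moment criterion and its verification, and the counterexamples.

\medskip\noindent\textbf{Notation}: Vectors are divided entry by entry, $\one$ is the all-ones vector, and $\osc(y)\define\max_k y_k-\min_k y_k$, which is a seminorm. For a random variable $Z$ and $s>0$, we write $|Z|_s\define(\Ex|Z|^s)^{\min(1,1/s)}$. This quantity satisfies the triangle inequality and is multiplicative over independent factors. For \eqref{claim1}, only $s=1$ is needed.

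\section{INDEPENDENT RANDOM UPDATES}

\subsection{Review of the algorithm}

The hypothesis on the network is that of \cite{yys}.

\begin{assumption}[\sc Topology]\label{top}
The combination matrix $A=[a_{\ell k}]$ is nonnegative, symmetric, and doubly stochastic. Its graph is connected, and some diagonal entry is positive.
\end{assumption}

\noindent All entries of $A^L$ are then positive for $L\ge2K-2$, since a walk between any two agents can pass through the self-loop and wait there.

At every iteration, each agent draws an index uniformly from $\{1,\dots,N\}$, and all draws are independent. The updates never mix different entries, and the draws have the same law for every entry. We therefore fix one entry and treat all local variables as scalars, except inside $\|\cdot\|_\infty$, where the full vectors are meant. Agent $k$ is \emph{active} at time $i$, written $d_{k,i}=1$, if it draws the fixed entry. Otherwise it is \emph{silent} and $d_{k,i}=0$. The $d_{k,i}$ are independent, with mean $q\define1/N$. Algorithm 4 of \cite{yys} starts from $w_{k,0}=v_{k,0}=r_{k,0}$ and $p_{k,0}=1$, and reads\footnote{The weight update in the listing of \cite{yys} lacks its plus sign. We use the recursion analyzed in that paper.}
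\begin{subequations}\label{alg}
\begin{align}
w_{k,i}&=(1-d_{k,i})w_{k,i-1}+\sum_{\ell}a_{\ell k}d_{\ell,i}\,(w_{\ell,i-1}+r_{\ell,i}-v_{\ell,i-1}),\\
p_{k,i}&=(1-d_{k,i})p_{k,i-1}+\sum_{\ell}a_{\ell k}d_{\ell,i}\,p_{\ell,i-1},\label{alg.p}\\
v_{k,i}&=(1-d_{k,i})v_{k,i-1}+d_{k,i}r_{k,i},\\
x_{k,i}&=w_{k,i}/p_{k,i}.
\end{align}
\end{subequations}
Each of these variables takes finitely many values. Stack them over the agents, and let $D_i=\mathrm{diag}(d_{1,i},\dots,d_{K,i})$. The matrices $M_i\define I-D_i+AD_i$ are column stochastic and i.i.d. Since $v_i-v_{i-1}=D_i(r_i-v_{i-1})$ and $M_iD_i=AD_i$, we have
\begin{equation}\label{vec}
w_i=M_i(w_{i-1}+v_i-v_{i-1}),\qquad p_i=M_ip_{i-1}.
\end{equation}
Summing over the agents gives, by induction,
\begin{equation}\label{mass}
\one\tran w_i=\one\tran v_i,\qquad \one\tran p_i=K.
\end{equation}

\subsection{When the outputs are defined}

\begin{assumption}[\sc Defined outputs]\label{def}
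Either $N=1$, or $a\define\min_k a_{kk}>0$.
\end{assumption}

\noindent This is exactly the condition under which the algorithm never divides by zero, so any statement about $x_{k,i}$ presupposes it. If $N=1$, then $p_i=\one$, and if $a>0$, then $p_{k,i}\ge a^i$. If instead $N\ge2$ and $a_{kk}=0$, then $p_{k,i}=0$ whenever $k$ is the only active agent. That event has probability $q(1-q)^{K-1}>0$ at every iteration.

\section{CONVERGENCE ANALYSIS}

\subsection{Contraction of the ratios}

\begin{lemma}[\sc Contraction]\label{contract}
Let $B$ be a nonnegative $K\times K$ matrix with no zero row, and let $p$ be a positive vector. For every $y\in\mathbb{R}^K$,
\[
\osc\Big(\frac{By}{Bp}\Big)\le\tau(B)\osc\Big(\frac yp\Big),
\qquad\text{where}\quad
\tau(B)\define1-\min_k\frac{\min_\ell B_{k\ell}}{\max_\ell B_{k\ell}}\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $\tau=\tau(B)$ and $\pi=p/(\one\tran p)$. Then $By/Bp=P(y/p)$, where $P$ is row stochastic and
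\[
P_{k\ell}=\frac{B_{k\ell}\,p_\ell}{\sum_mB_{km}\,p_m}\ge(1-\tau)\pi_\ell .
\]
The matrix $P-(1-\tau)\one\pi\tran$ is nonnegative with row sums $\tau$, so it multiplies oscillations by at most $\tau$. The remaining part $(1-\tau)\one\pi\tran$ adds the same number to all entries.
\end{proof}

Define $\xi_L\define\Ex\tau(M_L\cdots M_1)$. With positive probability, all agents are active $L$ times in a row, and the product equals $A^L$. Hence
\begin{equation}\label{xi}
\xi_L<1\quad\text{whenever all entries of $A^L$ are positive.}
\end{equation}

\subsection{Convergence of the algorithm}

\begin{theorem}[\sc Convergence under independent updates]\label{main}
Let Assumptions \ref{top} and \ref{def} hold, let $s>0$, and put $H_s\define\sup_{k,i}\Ex p_{k,i}^{-s}$.
\begin{enumerate}
\item[\rm(a)] For static signals there is a constant $R$, depending only on the signals, such that
\begin{equation}\label{rate}
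\Ex\|x_{k,i}-\bar r_i\|_\infty\le R\,\xi_L^{\lfloor i/L\rfloor}\qquad\text{for all $k$, $i$, and $L\ge1$}
\end{equation}
(with $0^0=1$). By \eqref{xi}, the convergence is linear.
\item[\rm(b)] We have $\Ex\|x_{k,i}-\bar r_i\|_\infty^s\to0$ for all $k$ and all convergent signals if and only if $H_s<\infty$.
\item[\rm(c)] We have $H_s<\infty$ if $N=1$, or if
\begin{equation}\label{cond}
a^s>\frac{N-1}{2N-1}.
\end{equation}
\end{enumerate}
In particular, for convergent signals the error tends to zero in probability. It does so in the mean if $a\ge1/2$, and in mean square if $a\ge1/\sqrt2$.
\end{theorem}

\begin{proof}
Since $\|y\|_\infty^s$ is at most the sum of the $s$-th powers of the absolute entries of $y$, it suffices to treat one entry. Let $r_k=\lim_i r_{k,i}$ and $\bar r=\lim_i\bar r_i$, and set
\[
g_{k,i}\define\frac{|v_{k,i}-r_k|}{p_{k,i}},\qquad u_i\define\frac{v_i-v_{i-1}}{p_{i-1}}.
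\]
By \eqref{mass}, the number $\one\tran v_i/K$ equals the convex combination $\sum_\ell(p_{\ell,i}/K)x_{\ell,i}$, and it lies within $\sum_\ell(p_{\ell,i}/K)g_{\ell,i}$ of $\bar r$. Therefore
\begin{equation}\label{error}
|x_{k,i}-\bar r|\le\osc(x_i)+\max_\ell g_{\ell,i}.
\end{equation}
Next, fix $i$ and $L$, and let $B_j=M_{i+L}\cdots M_j$. Applying \eqref{vec} $L$ times gives
\[
x_{i+L}=\frac{B_{i+1}w_i}{B_{i+1}p_i}+\sum_{j=i+1}^{i+L}\frac{B_j(v_j-v_{j-1})}{B_jp_{j-1}},
\]
because every denominator equals $p_{i+L}$. This vector is positive, so no $B_j$ has a zero row, and Lemma~\ref{contract} yields
\begin{equation}\label{spread}
\osc(x_{i+L})\le\tau(M_{i+L}\cdots M_{i+1})\osc(x_i)+\sum_{j=i+1}^{i+L}\osc(u_j).
\end{equation}
The factor $\tau(M_{i+L}\cdots M_{i+1})$ is independent of $x_i$, and its law does not depend on $i$.

\smallskip\emph{Part (a).} For static signals, $g_{k,i}=0$ and $u_i=0$. Taking expectations in \eqref{spread} contracts $\Ex\osc(x_i)$ by $\xi_L$ every $L$ steps, and the case $L=1$ shows that it never increases. Now \eqref{error} gives \eqref{rate}, with $R$ the sum of $\osc(x_0)$ over the $N$ entries.

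\smallskip\emph{Part (b), sufficiency.} An active agent has $v_{k,i}=r_{k,i}$. A silent agent has $v_{k,i}=v_{k,i-1}$ and, by \eqref{alg.p}, $p_{k,i}\ge p_{k,i-1}$. Hence
\begin{equation}\label{memory}
g_{k,i}\le(1-d_{k,i})\,g_{k,i-1}+\frac{|r_{k,i}-r_k|}{p_{k,i}},
\qquad
|u_{k,i}|\le g_{k,i-1}+\frac{|r_{k,i}-r_k|}{p_{k,i-1}}.
\end{equation}
If $H_s<\infty$, both fractions tend to zero in $|\cdot|_s$. Since $d_{k,i}$ is independent of $g_{k,i-1}$,
\[
|g_{k,i}|_s\le c\,|g_{k,i-1}|_s+o(1),\qquad c=|1-d_{k,1}|_s<1.
\]
Thus $|g_{k,i}|_s\to0$, and then $|u_{k,i}|_s\to0$. Take $L=2K-2$ in \eqref{spread} to get
\[
|\osc(x_{i+L})|_s\le c'\,|\osc(x_i)|_s+o(1),\qquad c'=|\tau(M_L\cdots M_1)|_s .
\]
Here $c'<1$ by \eqref{xi}, since $0\le\tau\le1$. So $|\osc(x_i)|_s\to0$, and \eqref{error} gives $|x_{k,i}-\bar r_i|_s\to0$.

\smallskip\emph{Part (b), necessity.} Suppose $H_s=\infty$, so that $N\ge2$. Choose an agent $k$ for which $\Ex p_{k,i}^{-s}$ is unbounded in $i$. If $k$ is the only active agent at time $i$, the factor $a_{kk}$ cancels from the ratio in \eqref{alg}, and
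\[
x_{k,i}-x_{k,i-1}=\frac{r_{k,i}-v_{k,i-1}}{p_{k,i-1}}.
\]
This event is independent of the past. If $r_{k,i}$ is nondecreasing in $i$, then $v_{k,i-1}\le r_{k,i-1}$, and so
\begin{equation}\label{jump}
\Ex|x_{k,i}-x_{k,i-1}|^s\ge q(1-q)^{K-1}(r_{k,i}-r_{k,i-1})^s\,\Ex p_{k,i-1}^{-s}.
\end{equation}
Pick times $i_1<i_2<\cdots$ with $\Ex p_{k,i_m-1}^{-s}\ge4^{ms}$. Let $r_{k,i}$ increase by $2^{-m}$ at time $i_m$ and stay constant otherwise, and let all other signals be zero. The signals converge, but the right side of \eqref{jump} is unbounded. As $\bar r_i$ is bounded, $\Ex|x_{k,i}-\bar r_i|^s$ is unbounded too.

\smallskip\emph{Part (c).} If $N=1$, then $H_s=1$. Otherwise, put $p_{S,i}=\sum_{k\in S}p_{k,i}$ for a nonempty set $S$ of agents. We show that $\sup_i\Ex p_{S,i}^{-s}<\infty$ by downward induction on $|S|$. For the full set, $p_{S,i}=K$. For any other $S$, choose $\ell\notin S$ with a neighbor in $S$, and let $b$ be the smallest positive entry of $A$.

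Each agent $k$ keeps at least the fraction $a^{d_{k,i}}\ge b$ of its weight, so $p_{S,i}\ge\sum_{k\in S}a^{d_{k,i}}p_{k,i-1}$. If $\ell$ is active, it also sends at least the fraction $b$ of its weight into $S$, so $p_{S,i}\ge b\,p_{S\cup\{\ell\},i-1}$. Using the first bound and the convexity of $t\mapsto t^{-s}$ when $\ell$ is silent, and the second bound when it is active, we obtain
\[
p_{S,i}^{-s}\le(1-d_{\ell,i})\,p_{S,i-1}^{-s}\sum_{k\in S}\frac{p_{k,i-1}}{p_{S,i-1}}\,a^{-s d_{k,i}}
+d_{\ell,i}\,b^{-s}p_{S\cup\{\ell\},i-1}^{-s}.
\]
The indicators at time $i$ are independent of each other and of the past. Therefore
\begin{equation}\label{theta}
\Ex p_{S,i}^{-s}\le\theta\,\Ex p_{S,i-1}^{-s}+q\,b^{-s}\,\Ex p_{S\cup\{\ell\},i-1}^{-s},
\qquad\theta\define(1-q)(1-q+qa^{-s}).
\end{equation}
The last expectation is bounded by the induction hypothesis, and \eqref{cond} is equivalent to $\theta<1$. This completes the induction, and the singletons give $H_s<\infty$.

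Finally, the right side of \eqref{cond} is less than $1/2$. Thus \eqref{cond} holds whenever $a^s\ge1/2$, which for $a>0$ is true for all small $s$. Markov's inequality then gives convergence in probability.
\end{proof}

The next result shows that part (a) loses nothing in the rate. In particular, it implies \eqref{claim2} whenever \eqref{claim2} is true.

\begin{corollary}[\sc Tightness of the static bound]\label{tight}
Under Assumptions \ref{top} and \ref{def}, let $\sigma>0$. Then $\Ex\|x_{k,i}-\bar r_i\|_\infty=O(\sigma^i)$ for all $k$ and all static signals if and only if $\xi_i=O(\sigma^i)$.
\end{corollary}

\begin{proof}
Sufficiency is \eqref{rate} with $L=i$. For necessity, let $B=M_i\cdots M_1$. If the signal is $1$ at agent $\ell$ and $0$ elsewhere, then its average is $1/K$, and agent $k$ outputs $X_{k\ell}=B_{k\ell}/\sum_mB_{km}$. Every row of $X$ has an entry of size at least $1/K$, so
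\[
\tau(B)=\tau(X)\le2K\max_{k,\ell}|X_{k\ell}-1/K|.
\]
Bound the maximum by the sum and take expectations.
\end{proof}

\noindent\textbf{Remark}: In the synchronized method (Algorithm 3 of \cite{yys}), all agents draw the same index, so $p_i=\one$. Our proofs of \eqref{xi}, of (a), and of sufficiency in (b) apply to it unchanged. With $s=2$, they also give the mean-square limit in Theorem 1 of \cite{yys}.

\section{TWO-AGENT EXAMPLES}\label{sec.ex}

Throughout this section, $K=2$, $N\ge2$, and
\[
A=\begin{bmatrix}a&1-a\\1-a&a\end{bmatrix},\qquad0<a<1,
\]
so both assumptions hold.

\subsection{Sharpness of the condition on the self-weights}

When agent 2 is silent at time $j$, we have $p_{1,j}=a^{d_{1,j}}p_{1,j-1}$. Split the expectation according to the last time $j\le i$ at which agent 2 was active, if there is one, and use $p_{1,j}\le2$. With $\theta$ as in \eqref{theta}, this gives
\begin{equation}\label{lower}
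\Ex p_{1,i}^{-s}\ge\theta^i+q\,2^{-s}\sum_{j=1}^i\theta^{i-j}.
\end{equation}
The right side is unbounded when $\theta\ge1$. For two agents, \eqref{cond} is therefore necessary as well as sufficient. For instance, $a=1/2$ gives convergence in the mean for all convergent signals, but not convergence in mean square for all of them.

\subsection{Failure of the limit \eqref{claim1}}

Take $N=3$, $a=1/4$, and $s=1$, so that $\theta=4/3$. Let $r_{1,i}=1-(9/10)^i$ and $r_{2,i}=0$. By \eqref{jump} and \eqref{lower},
\[
\Ex|x_{1,i}-x_{1,i-1}|\ge\frac29\cdot\frac1{10}\Big(\frac9{10}\Big)^{i-1}\Big(\frac43\Big)^{i-1}=\frac1{45}\Big(\frac65\Big)^{i-1}.
\]
The mean error is thus unbounded, although the signals converge geometrically.

\subsection{Failure of the rate \eqref{claim2}}

In our notation, the constant of \cite{yys} is $\gamma=\big(\Ex\delta(M_L\cdots M_1)\big)^{1/L}$ for a suitable $L$. The Dobrushin coefficient $\delta$ of a column-stochastic matrix is half the largest $\ell_1$ distance between two of its columns. For $2\times2$ matrices it equals $|\det|$, which is multiplicative. With $N=3$ and $a=1/4$, we find for every $L$ that
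\[
\gamma=\Ex|\det M_1|=\frac49\cdot1+\frac49\cdot\frac14+\frac19\cdot\frac12=\frac{11}{18}.
\]
Now take the static signals $r_1=0$ and $r_2=1$. Agent 1 outputs $0$ until agent 2 is first active, so
\[
\Ex|x_{1,i}-\bar r|\ge\frac12\Big(\frac23\Big)^i .
\]
Since $2/3>11/18$, the error is not $O(\gamma^i)$.

\section{CONCLUSION AND FUTURE WORKS}

Following the ratios directly reduces the tracking analysis to the recursions \eqref{spread} and \eqref{memory}. Under Assumptions \ref{top} and \ref{def}, it also identifies $H_1<\infty$ as the exact condition for tracking all convergent signals in the mean. This condition is easy to enforce: for any $A$ satisfying Assumption~\ref{top}, the algorithm run with $(I+A)/2$ satisfies \eqref{claim1} in every dimension $N$. For more than two agents, we have shown only that \eqref{cond} is sufficient. An explicit description of all pairs $(A,N)$ with $H_1<\infty$ is left open.

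\end{document}
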